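\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\loss}{\mathrm{loss}}

\title{More Data Instead of Tailoring:\\ The Sample Cost of Universally Optimal Privacy Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Roughgarden and Sundararajan showed that a single differentially private release of a count is optimal for all users with priors over the count and monotone losses. Such a guarantee is impossible for most other queries. We ask how much additional data restores it, with no loss of privacy.

Fix a level of pure differential privacy, and let the rows be independent samples from a domain of size $k$. Our main result is that the histogram with geometric noise, computed on $O(nk)$ rows, can be post-processed to simulate \emph{exactly} any private mechanism on $n$ rows. It therefore serves every user, whatever its query, prior and loss function, as well as the best mechanism tailored to that user on $n$ rows. If users accept a factor $1+\delta$ in expected loss, then $O(n\sqrt{k\log(1/\delta)})$ rows suffice. We do not claim that the post-processing is efficient.

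We also prove that, for large $k$ and all sufficiently small $\delta\ge0$, every private mechanism with this guarantee needs $\Omega(n\min\{\sqrt{k\log(1/\delta)},\,k/\log k\})$ rows. Geometric noise is thus optimal up to a constant factor for $\delta\ge e^{-k/\ln^2k}$, and up to a factor $O(\log k)$ for smaller $\delta$, including $\delta=0$. Both proofs analyze private mechanisms on inputs in which rows have negative weight.
\end{abstract}

\section{Introduction}

A curator who knows the purpose of an analysis can design a privacy mechanism for it. A statistical agency seldom has this knowledge. It publishes once, and its users arrive later with their own questions, beliefs and preferences. Ghosh, Roughgarden and Sundararajan~\cite{GRS} proved that, for a single count, the agency's ignorance is harmless. If it adds geometric noise, then each user with a prior over the count and a monotone loss can post-process the result into an optimal oblivious mechanism for that user. They asked whether anything similar holds for other queries, for several queries together, and, at least approximately, for users with priors over databases.

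The exact answers are negative. The same paper rules out universal optimality for priors over databases, and Brenner and Nissim~\cite{BN} rule it out for sums, histograms and pairs of counts. These results show that a common release is worse than a tailored one, but do not say how much worse. We measure the difference in rows of data. The yardstick comes from auction theory, where Bulow and Klemperer~\cite{BK} showed that a standard auction with one more bidder does as well as the auction tailored to the prior. \emph{We seek the number of rows with which one private release matches, for all users at once, what each could obtain from a tailored mechanism on $n$ rows at the same privacy level.}

\section{Model}

\subsection{Differential Privacy}

Rows take values in a domain $D$ of size $k\ge2$. A \emph{mechanism} $M$ on $m$ rows has a countable range and returns $r$ with probability $M_r(d)$ on the database $d\in D^m$. Fix $\alpha\in(0,1)$. The mechanism is \emph{$\alpha$-differentially private}, or \emph{$\alpha$-private}, if $M_r(d)\ge\alpha M_r(d')$ for all $r$ and all $d,d'$ that differ in one row~\cite{DMNS}. In the other common notation, $\alpha=e^{-\epsilon}$. A private interactive protocol, together with an analyst's strategy, is a mechanism whose response is the transcript.

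\begin{example}[Geometric Histogram]
Let $N_i$ be the number of rows of $d$ with value $i$. The \emph{geometric histogram} $G$ publishes $Y=N+Z$, where $Z_1,\dots,Z_k$ are independent and
\[
\Pr[Z_i=z]=\frac{1-\beta}{1+\beta}\,\beta^{|z|}\quad(z\in\mathbb Z),\qquad \beta=\sqrt\alpha .
\]
Replacing a row moves two counts by one each, so $G$ is $\alpha$-private.
\end{example}

\subsection{Utility Model}

A \emph{population} is a distribution $P$ on $D$. We write $M_r(P)$ for the average of $M_r(d)$ when the rows of $d$ are drawn independently from $P$.

A \emph{user} has a prior over finitely many states $\omega$, a population $P_\omega$ for each state, a finite set of actions, and a loss $l(\omega,a)\ge0$. No query is fixed in advance, and no monotonicity is assumed. Estimation, testing, selection and learning all fit this description.

\subsection{User Post-Processing}

A \emph{remap} $\phi$ turns a response $r$ into $a$ with probability $\phi_{ra}$. It induces the mechanism $(\phi\circ M)_a=\sum_rM_r\phi_{ra}$. A user $u$ chooses its best remap and incurs
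\[
\loss(u,M)=\min_\phi\ \sum_\omega\Pr[\omega]\sum_a(\phi\circ M)_a(P_\omega)\,l(\omega,a).
\]
Let $\OPT_n(u)$ be the minimum of $\loss(u,K)$ over all $\alpha$-private mechanisms $K$ on $n$ rows. An $\alpha$-private mechanism $M$ on $m$ rows is \emph{$\delta$-universal against $n$ rows} if
\[
\loss(u,M)\le(1+\delta)\,\OPT_n(u)\qquad\text{for every user }u .
\]

\begin{example}[Rare Values]\label{ex:rare}
Suppose one value has probability $1-1/n$. A user splits the other values into two halves, and wants to know which half carries the remaining mass. A tailored mechanism sees about one rare row and applies randomized response to it, which beats guessing by a constant. In the geometric histogram, the difference between the two halves has mean $\pm m/n$ and noise of order $\sqrt k$. This suggests that $m$ must be of order $n\sqrt k$. Our main result says that, for constant $\delta$, no user needs more.
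\end{example}

\section{Main Result and Discussion}

For a mechanism $K$ on $n$ rows and a database $d$ with $m\ge n$ rows, let $K_r[d]$ be the probability that $K$ returns $r$ on $n$ rows drawn from $d$ without replacement. We set $\ln(1/0)=\infty$.

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $n\ge1$, $k\ge2$, $\alpha\in(0,1)$, $\delta\in[0,1/2]$, and
\[
m\ \ge\ C\,\frac{\ln(2/\alpha)}{\alpha(1-\alpha)}\cdot n\cdot\min\Big\{\sqrt{k\ln(1/\delta)},\ k\Big\}.
\]
For every $\alpha$-private mechanism $K$ on $n$ rows there is a remap $\phi$ of the geometric histogram on $m$ rows such that
\begin{equation}\label{eq:main}
(\phi\circ G)_r(d)\le(1+\delta)\,K_r[d]\qquad\text{for all $d\in D^m$ and all responses $r$.}
\end{equation}
In particular, $G$ is $\delta$-universal against $n$ rows.
\end{theorem}

The last sentence follows by taking $K$ to be the user's optimal mechanism and averaging over $d$, since $K_r[d]$ averages to $K_r(P)$. When $\delta=0$, both sides of~\eqref{eq:main} sum to one, so the simulation is exact. For $\alpha=e^{-\epsilon}$ with $\epsilon\le1$, the factor depending on $\alpha$ is $O(1/\epsilon)$.

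The overhead $m/n$ depends neither on $n$ nor on the complexity of $K$. Any number of users may remap the same release and pool their results, and the privacy level remains $\alpha$. Since~\eqref{eq:main} holds for each database, it also covers minimax users, and users with arbitrary priors over databases. For the latter, the benchmark is the best tailored mechanism that reads a random sample of $n$ rows.

No other mechanism does much better.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $\alpha\in(0,1)$ there are $c,\delta_0,k_0>0$ such that the following holds for all $n\ge1$, $k\ge k_0$ and $\delta\in[0,\delta_0]$. If an $\alpha$-private mechanism $M$ on $m$ rows is $\delta$-universal against $n$ rows, then
\[
m\ \ge\ c\cdot n\cdot\min\Big\{\sqrt{k\ln(1/\delta)},\ \frac{k}{\ln k}\Big\}.
\]
It suffices to assume that $\loss(u,M)\le\OPT_n(u)+\delta$ for users with two actions and losses in $[0,1]$.
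\end{theorem}

Thus, for fixed $\alpha$ and large $k$, the number of rows that a $\delta$-universal mechanism needs is
\[
\Theta\big(n\sqrt{k\ln(1/\delta)}\big)\qquad\text{whenever } e^{-k/\ln^2k}\le\delta\le\delta_0 .
\]
For exact universality it lies between $\Omega(nk/\ln k)$ and $O(nk)$. We have not closed this last gap. Note also that $k$ is exponential in the number of attributes of a row. Theorem~\ref{thm:lower} shows that a polynomial dependence on $k$ is unavoidable for unrestricted users. Section~\ref{sec:counts} gives an overhead polynomial in the number of attributes for a natural restricted class.

\section{Related Work}

The theorem of~\cite{GRS} was extended to minimax users by Gupte and Sundararajan~\cite{GS}, to continuous one-dimensional queries by Fernandes, McIver and Morgan~\cite{FMM}, and to supermodular payoffs by Schmutte and Yoder~\cite{SY}. After proving their impossibility results, Brenner and Nissim~\cite{BN} asked for a relaxed notion of optimality that can be attained for sums, histograms and multiple queries. Zhang~\cite{Zhang} determines the worst-case share of the value of information that one locally private release of a single state can guarantee. In all of these works the common and tailored mechanisms see the same data. Our measure is analogous to the competition complexity of auctions~\cite{BK,EFFTW}.

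Dwork, McSherry, Nissim and Smith~\cite{DMNS} separated interactive from non-interactive privacy. They showed that a non-interactive release needs on the order of $k^{1/4}$ rows to answer most sums of parities. Our theorems determine the largest possible separation, over all decision problems on independent samples. Blum, Ligett and Roth~\cite{BLR} obtain a logarithmic dependence on $k$ when only the answers to a fixed class of counts must be preserved. Raskhodnikova, Sivakumar, Smith and Swanberg~\cite{RSSS} show that privately producing one sample, within total variation distance $\delta$ of the population, takes $\Theta(k/(\delta\epsilon))$ rows. Simulating a mechanism by feeding it such samples therefore costs at least linearly in $k$ and $1/\delta$; see Section~\ref{sec:synth}.

Several of our tools are borrowed. The three-term inverse of geometric noise underlies the derivability criterion of~\cite{GS}. Hillebrand, Imola, Pagh and Sejer~\cite{HIPS} use it to obtain unbiased estimates of multivariate functions; see also~\cite{DFF}. Such estimates may be negative, and our task is to show that they can serve as probabilities. The hard populations in Section~\ref{sec:lower} are the random perturbations used in uniformity testing~\cite{Paninski}. Our use of analytic continuation follows work on population recovery~\cite{MS}, and the induction in Lemma~\ref{lem:real} is modeled on proofs of hypercontractivity~\cite{Bonami}.

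\section{Proof of Main Result}\label{sec:upper}

We prove Theorem~\ref{thm:main} in three steps.
\begin{enumerate}
\item We rewrite $K[d]$ as the result of keeping each row independently with a small probability $q$, and then running a mechanism that accepts any number of rows.
\item From the noisy histogram we form an unbiased estimate of the probability of each response.
\item We show that these estimates are never negative if $q\ll1/k$, and have a tiny negative part if $q\ll1/\sqrt{k}$. The user samples from their positive parts.
\end{enumerate}

Let $\N=\{0,1,\dots\}$ and $A=4/\alpha$. We identify $x\in\N^k$ with a multiset of $|x|=\sum_ix_i$ rows. Call $F:\N^k\to[0,\infty)$ \emph{smooth} if $F(x+e_i)\le A\,F(x)$ for all $x$ and $i$. A \emph{smooth kernel} is a countable family of smooth functions $F_r$ with $\sum_rF_r(x)=1$ for all $x$.

Let $S_i$ be the shift $(S_iF)(x)=F(x+e_i)$. For a power series $a=\sum_{j\in\N^k}a_jS^j$ in these commuting shifts, put $\|a\|=\sum_j|a_j|A^{|j|}$. This norm is submultiplicative. If $\|a\|<\infty$ and $F$ is smooth, then
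\begin{equation}\label{eq:norm}
|(aF)(x)|\le\|a\|\,F(x).
\end{equation}
If in addition $a$ has nonnegative coefficients, then $aF$ is smooth.

For $q\in(0,1)$ put $w_i=1-q+qS_i$ and $w^N=\prod_iw_i^{N_i}$. Then $(w^NF)(0)$ is the expectation of $F$ on the multiset that keeps each row of $N$ independently with probability $q$. The first lemma accounts exactly for the chance that this multiset has fewer than $n$ rows.

\begin{lemma}\label{lem:thin}
Let $K$ be $\alpha$-private on $n$ rows, and let $qm\ge2n\ln(2/\alpha)$. There is a smooth kernel $F$ such that $(w^NF_r)(0)=K_r[d]$ for every $d\in D^m$, where $N$ is the histogram of $d$.
\end{lemma}

\begin{proof}
Shuffling the input of $K$ preserves its privacy and $K[d]$, so assume that $K$ is symmetric. For $j\le\min\{n,|x|\}$, let $K^{(j)}(x)$ be the output distribution of $K$ on $j$ rows drawn from $x$ without replacement, padded with $n-j$ copies of a fixed value. Put $\bar K(x)=K^{(\min\{n,|x|\})}(x)$. The inputs to $K$ in $\bar K(x)$ and $\bar K(x+e_i)$ can be coupled to differ in at most one row. Hence $\bar K_r(x+e_i)\le\bar K_r(x)/\alpha$.

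Let $J$ be binomial with parameters $m$ and $q$. Put $\pi_j=\Pr[J=j]$ and $\pi=\Pr[J<n]$. Then
\[
\pi\le2^{n-1}\,\E2^{-J}\le2^{n-1}e^{-qm/2}\le\alpha^n/2 .
\]
Define $F(x)=\bar K(x)$ when $|x|<n$, and otherwise
\begin{equation}\label{eq:F}
F(x)=\frac1{1-\pi}\Big(K^{(n)}(x)-\sum_{j<n}\pi_jK^{(j)}(x)\Big).
\end{equation}
These weights sum to one. Privacy gives $K^{(j)}_r(x)\le\alpha^{-n}K^{(n)}_r(x)$, so $\bar K_r/2\le F_r\le2\bar K_r$ everywhere. Thus each $F_r$ is smooth.

Given its size, the retained multiset is a uniformly random subset of the rows. Sizes below $n$ therefore contribute $\sum_{j<n}\pi_jK^{(j)}(N)$ to $(w^NF)(0)$. By~\eqref{eq:F}, the other sizes contribute $K^{(n)}(N)$ minus the same sum. Finally, $K^{(n)}(N)=K[d]$.
\end{proof}

We turn to the second step. Put
\[
\gamma=1-\beta,\qquad v=q(1+A)/\gamma,
\]
so that $\|w_i-1\|=\gamma v$, and assume that $v\le1/2$. Then $w_i$ is invertible, $\|w_i^{-1}-1\|\le2\gamma v$, and $\|w_i^{\pm1}\|\le1/(1-\gamma v)<1/\beta$. For $y\in\mathbb Z$ define
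\begin{equation}\label{eq:psi}
\psi_i(y)=\gamma^{-2}\,w_i^{\,y}(1-\beta w_i)(1-\beta w_i^{-1})
=w_i^{\,y}-\beta\gamma^{-2}\,w_i^{\,y-1}(w_i-1)^2 .
\end{equation}

\begin{lemma}\label{lem:unbiased}
Let $N_i\in\N$ and $Y_i=N_i+Z_i$. Then
\[
\E\,\psi_i(Y_i)=w_i^{N_i}\qquad\text{and}\qquad \E[\psi_i(Y_i)\mid Y_i\le0]=1-\tfrac\beta\gamma(w_i-1).
\]
\end{lemma}

\begin{proof}
Summing two norm-convergent geometric series gives $\E\,w_i^{Z_i}=\gamma^2(1-\beta w_i)^{-1}(1-\beta w_i^{-1})^{-1}$, which proves the first identity. Given $Y_i\le0$, the value $-j$ has probability $\gamma\beta^j$. The conditional mean of $w_i^{Y_i}$ is then $\gamma(1-\beta w_i^{-1})^{-1}$, and that of $\psi_i(Y_i)$ is $(1-\beta w_i)/\gamma$.
\end{proof}

The next two lemmas carry out the third step. Both use the fact that the coefficients of $\psi_i(y)$ sum to one, as is seen by setting $S_i=1$.

\begin{lemma}\label{lem:exact}
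Suppose $v\le1/(3k)$. For every smooth kernel $F$ there is a remap of $N+Z$ that returns $r$ with probability exactly $(w^NF_r)(0)$, for all $N\in\N^k$.
\end{lemma}

\begin{proof}
Let $\tilde\psi_i(y)=\psi_i(y)$ for $y\ge1$, and $\tilde\psi_i(y)=1-\frac\beta\gamma(w_i-1)$ for $y\le0$. Put
\[
\phi_{Yr}=\Big(\prod_i\tilde\psi_i(Y_i)\,F_r\Big)(0).
\]
Then $\sum_r\phi_{Yr}=1$. Independence and Lemma~\ref{lem:unbiased} give $\E\,\phi_{Yr}=(w^NF_r)(0)$.

It remains to check the sign. By~\eqref{eq:psi}, $\tilde\psi_i(Y_i)=(1+\zeta_i)w_i^{x_i}$, where $x_i=\max\{Y_i-1,0\}$ and $\|\zeta_i\|\le2v$. The product is therefore $(1+\zeta)w^x$, with $\|\zeta\|\le(1+2v)^k-1\le e^{2/3}-1<1$. Since $w^xF_r$ is smooth, \eqref{eq:norm} shows that $\phi_{Yr}\ge0$.
\end{proof}

That proof adds the effects of the $k$ noise variables in absolute value. The next one exploits their cancellation.

\begin{lemma}\label{lem:approx}
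There is an absolute constant $c_1>0$ with the following property. Let $p$ be an even integer with $2\le p\le k$, and suppose $v\le c_1/\sqrt{kp}$. For every smooth kernel $F$ there is a remap of $N+Z$ that returns $r$ with probability at most $(1+4^{-p})(w^NF_r)(0)$, for all $N\in\N^k$.
\end{lemma}

\begin{proof}
Let $\xi_i=\psi_i(Z_i)-1$ and $\eta_i=\|\xi_i\|$. The $\xi_i$ are independent and have mean zero. We first bound a scalar moment. Since $1+\|ab-1\|\le(1+\|a-1\|)(1+\|b-1\|)$,
\[
1+\eta_i\le(1+2\gamma v)^{|Z_i|}(1+2v^2)\le e^{2vW},\qquad W=1+\gamma|Z_i| .
\]
Moreover $\Pr[W>1+s]\le2e^{-s}$ for all $s\ge0$, whatever the value of $\beta$. Define
\[
\Gamma=1+\E\sum_{j=2}^p\binom pj(9\eta_i)^j .
\]
The sum is at most $((1+9\eta_i)^p-1)^2\le(e^{\tau W}-1)^2$, where $\tau=18pv\le18c_1\sqrt{p/k}$. For small $c_1$ we have $\tau\le1/4$, and so
\[
\Gamma\le1+\tau^2\,\E[W^2e^{W/2}]=1+O(c_1^2p/k).
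\]
Fix $c_1$ small enough that $\Gamma^k\le2^p$. Then $\rho_i=\Gamma^{i/p}/8$ lies in $[1/8,1/4]$ for $0\le i\le k$.

Let $\Pi_i=\prod_{j\le i}(1+\xi_j)$. We claim that for every smooth function $F$,
\begin{equation}\label{eq:moment}
\big\|(\Pi_iF)(0)-F(0)\big\|_{L^p}\le\rho_i\,F(0).
\end{equation}
This is clear for $i=0$. For the inductive step, write the difference as $U+V$, where
\[
U=(\Pi_{i-1}F)(0)-F(0),\qquad V=\sum_{j\ge0}\xi_{ij}\,(\Pi_{i-1}S_i^jF)(0),
\]
and $\xi_{ij}$ is the coefficient of $S_i^j$ in $\xi_i$. Each $S_i^jF$ is smooth and is at most $A^jF(0)$ at the origin. By the inductive hypothesis, the $L^p$ norm of $V$ conditioned on $Z_i$ is at most
\[
(1+\rho_{i-1})\,\eta_iF(0)\le9\eta_i\,\rho_{i-1}F(0).
\]
Expand $\E(U+V)^p$. The term $\E[U^{p-1}V]$ vanishes, because $\xi_i$ has mean zero and is independent of $\Pi_{i-1}$. Apply H\"older's inequality to the other terms, conditioned on $Z_i$. This gives $\E(U+V)^p\le(\rho_{i-1}F(0))^p\,\Gamma$, which is~\eqref{eq:moment}.

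Now let $F$ be a smooth kernel, and put
\[
h_r(Y)=\Big(\prod_i\psi_i(Y_i)\,F_r\Big)(0),\qquad \phi_{Yr}=\frac{h_r(Y)^+}{\sum_{r'}h_{r'}(Y)^+}.
\]
The series $\sum_rh_r(Y)$ converges absolutely to one. So $\phi$ is a remap, and $\phi_{Yr}\le h_r(Y)^+$. Fix $N$ and let $\bar h_r=(w^NF_r)(0)$. We have $h_r(Y)=(\Pi_kw^NF_r)(0)$, and $w^NF_r$ is smooth. Hence $\E h_r=\bar h_r$ and $\|h_r-\bar h_r\|_{L^p}\le\bar h_r/4$. If $\bar h_r=0$, then $h_r=0$. Otherwise the negative part satisfies $h_r^-\le\bar h_r|h_r/\bar h_r-1|^p$. In both cases $\E h_r^+=\bar h_r+\E h_r^-\le(1+4^{-p})\bar h_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\delta>0$, let $p$ be the least even integer that is at least $\ln(1/\delta)$. Then $4^{-p}\le\delta$ and $p\le4\ln(1/\delta)$. If $\delta=0$ or $p>k$, take $v=1/(3k)$ and use Lemma~\ref{lem:exact}. Otherwise take $v=c_1/\sqrt{kp}$ and use Lemma~\ref{lem:approx}. In both cases $1/v=O(\min\{\sqrt{k\ln(1/\delta)},k\})$, and
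\[
\frac1q=\frac{1+A}{\gamma v}\le\frac{10}{\alpha(1-\alpha)v}.
\]
For large enough $C$, the hypothesis of Lemma~\ref{lem:thin} holds. The remap for the kernel of that lemma satisfies~\eqref{eq:main}.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

The proof of Theorem~\ref{thm:lower} also has three steps.
\begin{enumerate}
\item A universal mechanism must simulate the mechanisms of Example~\ref{ex:rare}. It thereby gives a bounded, nearly unbiased estimate of the imbalance between two random halves of the domain.
\item We continue the imbalance analytically to a point where one half has negative mass. The quantity being estimated is large there. If $m/n\ll k/\ln k$, the output of the mechanism still has bounded $\ell^1$ norm on average, so the estimate has a large bias.
\item An analytic function that is large at one point, and grows slowly, cannot be very small on an interval. This transfers the bias back to true populations.
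\end{enumerate}

Replacing $k$ by $k+1$ affects only constants, so we take $D=\{0,1,\dots,k\}$. Constants in this section may depend on $\alpha$ and on nothing else. Fix an $\alpha$-private $M$ on $m$ rows that satisfies the additive hypothesis of the theorem. That hypothesis follows from $\delta$-universality, because $\OPT_n(u)\le1$ for the users concerned. We begin with a standard argument from the comparison of experiments~\cite{Blackwell}.

\begin{lemma}\label{lem:minimax}
Let $K$ be $\alpha$-private on $n$ rows, with range $\{-1,1\}$. There is a function $g$ from the range of $M$ to $[-1,1]$ such that, for every population $P$,
\[
\Big|\sum_rg(r)M_r(P)-\big(K_1(P)-K_{-1}(P)\big)\Big|\le2\delta .
\]
\end{lemma}

\begin{proof}
Fix a finite set $\mathcal P$ of populations. A distribution $\nu$ on $\mathcal P\times\{-1,1\}$ defines a user, whose prior is the marginal on $\mathcal P$ and whose loss is $\nu(a\mid P)$. By hypothesis, some remap satisfies
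\[
\sum_{P,a}\nu(P,a)\big((\phi\circ M)_a(P)-K_a(P)\big)\le\delta .
\]
The remaps form a convex set that is compact in the product topology, and the left side is continuous and affine in $\phi$. By the minimax theorem, one remap has $(\phi\circ M)_a(P)\le K_a(P)+\delta$ for all $a$ and all $P\in\mathcal P$. By compactness, one remap works for all populations. Take $g(r)=\phi_{r,1}-\phi_{r,-1}$.
\end{proof}

Let $T=40/(1-\alpha)$. For $f\in\{-1,1\}^k$ put $b_f=\frac1k\sum_if_i$, and call $f$ \emph{balanced} if $|b_f|\le1/(4T)$. By Chebyshev's inequality, at least half of all $f$ are balanced when $k\ge32T^2$. For balanced $f$ and $t\in[-1,1]$, define a population by
\[
P_{f,t}(0)=1-\frac1n,\qquad P_{f,t}(i)=\frac{1+tf_i}{nk(1+tb_f)}\quad(1\le i\le k).
\]
The mechanism $K^f$ picks a uniformly random nonzero row, say with value $i$. It returns $f_i$ with probability $1/(1+\alpha)$, and $-f_i$ otherwise. If all rows are zero, it returns a fair sign. All its output probabilities lie in $[\frac\alpha{1+\alpha},\frac1{1+\alpha}]$, so it is $\alpha$-private. Its mean on $P_{f,t}$ is
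\[
\tau_f(t)=\kappa\,\frac{t+b_f}{1+tb_f},\qquad
\kappa=\frac{1-\alpha}{1+\alpha}\Big(1-\big(1-\tfrac1n\big)^n\Big)\in\Big[\frac{1-\alpha}4,\,1\Big].
\]
The function $\tau_f$ is analytic for complex $|t|<4T$, and
\begin{equation}\label{eq:tau}
\tau_f(T)\ge\kappa T/2\ge5,\qquad |\tau_f(t)|\le5T\quad\text{for }|t|\le2T .
\end{equation}
Let $g_f$ be the function that Lemma~\ref{lem:minimax} provides for $K^f$.

Next we make the counts independent. Given a multiset $x\in\N^k$ of nonzero rows, draw $J$ from the binomial distribution with parameters $m$ and $1/n$. Take $\min\{J,|x|\}$ rows of $x$ without replacement, pad them with zeros to $m$ rows, shuffle, and run $M$. Let $F_r(x)$ be the probability of the response $r$. The coupling used in Lemma~\ref{lem:thin} shows that $F$ is a smooth kernel. It does not depend on $f$.

Put $\Lambda=\max\{8m/n,\sqrt k\}$ and $\lambda=\Lambda/k$. For any $f\in\{-1,1\}^k$ and complex $t$, let $z_i=\lambda(1+tf_i)$ and define
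\[
Q_r(f,t)=\sum_{x\in\N^k}F_r(x)\prod_{i=1}^k e^{-z_i}\frac{z_i^{x_i}}{x_i!},
\qquad V(f,t)=\sum_r|Q_r(f,t)| .
\]
The double series over $r$ and $x$ converges absolutely, and locally uniformly in $t$.

Suppose that $f$ is balanced and $t\in[-1,1]$. Then $Q(f,t)$ is the output distribution of $F$ on independent Poisson counts, whose total has mean at least $3\Lambda/4$. The database given to $M$ can be coupled with $m$ samples from $P_{f,t}$ so that they agree unless $|x|<J$. That event has probability at most $\E2^J\cdot\E2^{-|x|}\le e^{m/n-3\Lambda/8}\le e^{-\Lambda/4}$. Therefore
\begin{equation}\label{eq:interval}
\Big|\sum_rg_f(r)Q_r(f,t)-\tau_f(t)\Big|\le2\delta+2e^{-\Lambda/4}.
\end{equation}

This completes the first step. For the second we need two bounds on $V$. Below, $\E_f$ averages over all of $\{-1,1\}^k$.

\begin{lemma}\label{lem:complex}
For every complex $t$, we have $\E_fV(f,t)\le\exp\big(k\lambda^2|t|^2(1+A)^2\big)$.
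\end{lemma}

\begin{proof}
The function $\tilde F_r=\exp(\lambda\sum_i(S_i-1))F_r$ is smooth, and $\sum_r\tilde F_r(0)=1$. Put $a_i=\lambda t(S_i-1)$, which has norm $s=\lambda|t|(1+A)$. Then
\[
Q_r(f,t)=\Big(\prod_i(\cosh a_i+f_i\sinh a_i)\,\tilde F_r\Big)(0).
\]
Distinct products of the $f_i$ are orthogonal, so~\eqref{eq:norm} gives
\[
\E_f|Q_r(f,t)|^2\le(\cosh^2s+\sinh^2s)^k\,\tilde F_r(0)^2\le e^{2ks^2}\tilde F_r(0)^2 .
\]
Take square roots and sum over $r$.
\end{proof}

This bound is large once $\Lambda\gg\sqrt k$. The main point of the proof is that, at the real value $t=T$, a constant bound persists until $\Lambda$ is nearly $k$.

\begin{lemma}\label{lem:real}
There is $c_2>0$ such that $\E_fV(f,T)\le2$ whenever $k\ge2$ and $\lambda\le c_2/\ln k$.
\end{lemma}

We prove this one coordinate at a time, after two preparatory lemmas.

\begin{lemma}\label{lem:scalar}
Let $p\ge2$ be even, and let $\Delta(x)=(1+x)^p-1-px$. Then $\Delta(\sigma x)\le8p\sigma^2\Delta(x)$ for all real $x$ and all real $\sigma$ with $|\sigma|\le1/(4p)$.
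\end{lemma}

\begin{proof}
The polynomial $\Delta$ has nonnegative coefficients and no terms of degree below two. So $\Delta(\sigma' x)\le\sigma'^2\Delta(|x|)$ whenever $|\sigma'|\le1$, which settles the case $x\ge0$.

Let $x=-y$ with $y\ge4$. Then $\Delta(x)\ge(y-1)^p\ge(1+y/2)^p\ge\Delta(y/2)$, while $\Delta(\sigma x)\le4\sigma^2\Delta(y/2)$.

Finally let $x=-y$ with $0\le y\le4$. Since $p|\sigma|y\le1$, we have $\Delta(\sigma x)\le\Delta(|\sigma|y)\le(p\sigma y)^2$. Convexity and the identity $\Delta(x)=x^2\sum_{i=0}^{p-2}(p-1-i)(1+x)^i$ give
\[
\Delta(-y)\ge4\Delta(-y/4)\ge(p-1)y^2/4\ge py^2/8 . \qedhere
\]
\end{proof}

Put $L=2(T+1)$ and $\theta=1/(2A)$. Let $p\ge2$ be even, and assume that
\begin{equation}\label{eq:lambda}
130\,pL^3\lambda\le\theta .
\end{equation}
Let $z_\pm=\lambda(1\pm T)$, and define signed measures of total mass one on $\N$ by
\[
\mu_\pm(j)=e^{-z_\pm}z_\pm^j/j!,\qquad \mu=(\mu_++\mu_-)/2 .
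\]
By~\eqref{eq:lambda}, $\mu_\pm(0)\in[1/2,2]$ and $e^{2\lambda T}\le e^{1/T}\le T/(T-1)$. For $j\ge1$ it follows that
\[
\frac{|\mu_-(j)|}{\mu_+(j)}=e^{2\lambda T}\Big(\frac{T-1}{T+1}\Big)^j\le\frac T{T+1}.
\]
Hence $\mu$ is a probability distribution, and
\begin{equation}\label{eq:mu}
|\mu_\pm(j)|\le L\mu(j),\qquad 0<\mu(j)\le z_+^j\qquad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:step}
Assume~\eqref{eq:lambda}. Every bounded sequence of vectors $X_0,X_1,\dots$ in real $\ell^p$ satisfies
\[
\frac12\sum_\pm\Big\|\sum_j\mu_\pm(j)X_j\Big\|_p\ \le\ \sum_j\mu(j)\Big(\sum_{i\ge0}\theta^{pi}\|X_{j+i}\|_p^p\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Put $a_j=\|X_j\|_p$ and $s=\sum_{j\ge1}\mu(j)a_j$. If $s=0$, the claim is immediate, so let $s>0$.

First suppose that $a_0<32pL^2s$. By~\eqref{eq:mu}, the left side is at most $2a_0+Ls\le65pL^2s$. With $a^*=\sup_j\theta^ja_j$, we have
\[
s\le a^*\sum_{j\ge1}(z_+/\theta)^j\le a^*\lambda L/\theta .
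\]
By~\eqref{eq:lambda}, the left side is then at most $a^*/2$. The term $j=0$ on the right side is at least this large.

Now suppose that $a_0\ge32pL^2s$. We show that the left side is at most $\sum_j\mu(j)a_j$, which suffices. Write $X_j=a_j(U+Y_j)$, where $U=X_0/a_0$ and $\|U+Y_j\|_p=1$; take $Y_j=0$ if $a_j=0$. For $Y\in\ell^p$ define
\[
\ell(Y)=p\langle U^{p-1},Y\rangle,\qquad R(Y)=\|U+Y\|_p^p-1-\ell(Y),
\]
where the power of $U$ is taken coordinatewise. The function $R$ is convex and nonnegative, and $\ell(Y_j)=-R(Y_j)$. Apply Lemma~\ref{lem:scalar} in each coordinate, using homogeneity, and using continuity where $U$ vanishes. This gives $R(\sigma Y)\le8p\sigma^2R(Y)$ for $|\sigma|\le1/(4p)$.

Fix one of the two signs, and put
\[
a=\sum_{j\ge0}\mu_\pm(j)a_j,\qquad
Y=\frac1a\sum_{j\ge1}\mu_\pm(j)a_jY_j,\qquad
\sigma=\frac1a\sum_{j\ge1}|\mu_\pm(j)|a_j .
\]
Here $a\ge a_0/2-Ls\ge a_0/4$, so $0<\sigma\le4Ls/a_0\le1/(8pL)$. The vector $Y$ is a convex combination of the vectors $\operatorname{sign}(\mu_\pm(j))\,\sigma Y_j$, with weights $|\mu_\pm(j)|a_j/(\sigma a)$. Therefore
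\[
aR(Y)\le8p\sigma\sum_{j\ge1}|\mu_\pm(j)|a_jR(Y_j)\le\sum_{j\ge1}\mu(j)a_jR(Y_j).
\]
We have $\sum_j\mu_\pm(j)X_j=a(U+Y)$. The inequality $y\le1+(y^p-1)/p$, for $y\ge0$, now gives
\begin{align*}
\Big\|\sum_j\mu_\pm(j)X_j\Big\|_p
&\le a+\frac ap\big(\ell(Y)+R(Y)\big)\\
&\le\sum_{j\ge0}\mu_\pm(j)a_j+\frac1p\sum_{j\ge1}\big(\mu(j)-\mu_\pm(j)\big)a_jR(Y_j).
\end{align*}
The last sum cancels when we average over the two signs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $p$ be the least even integer with $2^p\ge2k$, and choose $c_2$ so that~\eqref{eq:lambda} holds. Fix $r$. Let $F^{(i)}$ be obtained from $F_r$ by summing its first $i$ arguments against $\mu_{f_1},\dots,\mu_{f_i}$. It is a bounded function of $f_1,\dots,f_i$ and $x\in\N^{k-i}$. Define
\[
\Phi_i=\E_f\,\E_{x\sim\mu^{\otimes(k-i)}}\Big(\sum_{y\in\N^{k-i}}\theta^{p|y|}\,\big|F^{(i)}(f;x+y)\big|^p\Big)^{1/p}.
\]
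For $i<k$, fix $f_1,\dots,f_i$ and the last $k-i-1$ coordinates $x'$ of $x$. Apply Lemma~\ref{lem:step} to the vectors
\[
X_j=\big(\theta^{|y|}F^{(i)}(f;j,x'+y)\big)_{y\in\N^{k-i-1}} .
\]
Averaging the result gives $\Phi_{i+1}\le\Phi_i$. At one end of this chain, $\Phi_k=\E_f|Q_r(f,T)|$. At the other end, smoothness and $\theta A=1/2$ give
\[
\Phi_0\le(1-2^{-p})^{-k/p}\,\E_{x\sim\mu^{\otimes k}}F_r(x)\le2\,\E_{x\sim\mu^{\otimes k}}F_r(x).
\]
Summing over $r$ proves the lemma.
\end{proof}

For the third step we use the two-constants theorem~\cite[Section 4.3]{Ransford} in the following form. There is $\chi\in(0,1)$, depending only on $T$, such that every function $H$ analytic near the disk $|t|\le2T$ satisfies
\begin{equation}\label{eq:two}
|H(T)|\le\Big(\max_{t\in[-1,1]}|H(t)|\Big)^{\chi}\Big(\max_{|t|\le2T}|H(t)|\Big)^{1-\chi}.
\end{equation}
The exponent $\chi$ is the harmonic measure of the slit $[-1,1]$, seen from $T$ in the slit disk.

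\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $m/n\le c_2k/(8\ln k)$, since otherwise the bound holds. Then $\lambda\le c_2/\ln k$ for large $k$. Let
\[
H(t)=\E_f\Big[\sum_rg_f(r)Q_r(f,t)-\tau_f(t)\ \Big|\ f\text{ is balanced}\Big].
\]
This function is analytic for $|t|<4T$. Conditioning on balance at most doubles the mean of $V$. So Lemma~\ref{lem:real} and~\eqref{eq:tau} give $|H(T)|\ge5-4=1$. Lemma~\ref{lem:complex} and~\eqref{eq:tau} give $|H(t)|\le\exp(O(1+\Lambda^2/k))$ for $|t|\le2T$. Inserting these bounds and~\eqref{eq:interval} into~\eqref{eq:two} yields, for some constant $C_2$,
\[
2\delta+2e^{-\Lambda/4}\ \ge\ \exp\big(-C_2(1+\Lambda^2/k)\big).
\]
We have $\Lambda\ge\sqrt k$ and $\Lambda^2/k\le c_2\Lambda/\ln k$. For large $k$, the term $2e^{-\Lambda/4}$ is therefore at most half of the right side. Hence $\delta>0$, and
\[
\ln(1/\delta)\le\ln4+2C_2+64C_2\,(m/n)^2/k .
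\]
Choose $\delta_0$ with $\ln(1/\delta_0)\ge2(\ln4+2C_2)$. Then $(m/n)^2\ge k\ln(1/\delta)/(128C_2)$.
\end{proof}

\section{Discussion}

\subsection{Several Counts at Once}\label{sec:counts}

Let $D=\{0,1\}^s$, and suppose that users care only about the frequencies of the $s$ attributes. Such a user has a prior over frequency vectors, and its loss depends on the frequency vector and the action. Following the treatment of obliviousness in~\cite{GRS}, let it judge a mechanism by the worst population consistent with each frequency vector. For these users the overhead is polynomial in $s$.

Split the rows into $s$ blocks of equal size. Let $G'$ publish, for each $j$, the two-cell geometric histogram of attribute $j$ in block $j$. Each row is used once, so $G'$ is $\alpha$-private. Write $P^\times$ for the population with independent attributes and the same frequencies as $P$.

\begin{proposition}\label{prop:counts}
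Fix $\alpha\in(0,1)$, and let $\delta\in[0,1/2]$. With
\[
m=O\Big((n+\ln s)\cdot s\cdot\min\big\{\sqrt{s\ln(1/\delta)},\,s\big\}\Big)
\]
rows, every $\alpha$-private $K$ on $n$ rows has a remap $\phi$ such that $(\phi\circ G')_r(P)\le(1+\delta)K_r(P^\times)$ for all $P$ and $r$. Hence each user of the above kind obtains from $G'$ at most $1+\delta$ times its optimal loss on $n$ rows.
\end{proposition}

\begin{proof}
Shuffle each column of the input of $K$ independently. This preserves $K(P^\times)$, and changing one entry still changes each output probability by a factor of at most $1/\alpha$. Apply the linear construction of Lemma~\ref{lem:thin} to each column, with the block size $m/s$ in place of $m$. This gives a family $F$ on $\N^{2s}$ whose weights sum to one. Let $N$ list the $2s$ counts. The blocks are independent, so the mean of $(w^NF_r)(0)$ under $P$ is $K_r(P^\times)$.

Let $\bar K$ sample and pad every column without the correction in~\eqref{eq:F}. In one column, that correction is $\sum_{j<n}\pi_j(K^{(n)}-K^{(j)})/(1-\pi)$. If $qm/s\ge2n\ln(2/\alpha)+2\ln(5s)$, then $\pi\le\alpha^n/(10s)$. Expanding over the set of corrected columns gives
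\[
|F_r-\bar K_r|\le\big((1+4\pi\alpha^{-n})^s-1\big)\bar K_r\le\bar K_r/2 .
\]
Thus $F$ is a smooth kernel. Choose $q$ and the remap as in the proof of Theorem~\ref{thm:main}, with $2s$ cells. The final claim holds because $P^\times$ is among the populations against which $K$ is judged.
\end{proof}

\subsection{Synthetic Data}\label{sec:synth}

A curator might prefer to publish $n$ synthetic rows, and let each user run its tailored mechanism on them unchanged. This cannot match Theorem~\ref{thm:main}. Take $n=1$, and let $\tilde P$ be the distribution of the synthetic row when the population is $P$. Suppose that $K_r(\tilde P)\le(1+\delta)K_r(P)$ whenever $K$ is randomized response applied to a predicate. Then $\tilde P$ is within total variation distance $\delta(1+\alpha)/(1-\alpha)$ of $P$. For fixed $\alpha\ge1/e$ and a small constant $\delta$, the sampling lower bound of~\cite{RSSS} forces $m=\Omega(k)$. The noisy counts achieve the same guarantee with $O(\sqrt k)$ rows, because each user may remap them in its own way.

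\section{Future Directions}

At a fixed privacy level, universality up to a small constant $\delta$ costs a factor $\Theta(\sqrt k)$ in data, and geometric noise attains this bound. Is the cost of exact universality $k$, or $k/\log k$, or something in between? What is the best dependence on the privacy level as $\alpha$ tends to one? Our remaps use the response probabilities of the tailored mechanism on exponentially many inputs. Can an overhead of $o(k)$ be achieved by an efficient remap? Finally, our proofs rely on pointwise bounds on likelihood ratios. Does the $\sqrt k$ bound persist under approximate or concentrated differential privacy?

\end{document}
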